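# Counting Tokens: An Elementary Proof of Universal Approximation for Primphormer

Claude

*Autonomous unpublished manuscript*

## Abstract

Primphormer (He et al., 2025) is a graph Transformer whose cost is linear in the number of nodes. Its main guarantee is uniform approximation of all continuous permutation equivariant functions on a compact domain. The existing proof passes through Sumformers, multisymmetric polynomials, and the universal approximation theorem for feed-forward networks. We give a proof that imports no approximation theorem. It consists of one pigeonhole count and one finite subcover, and it yields a formula that a ReLU Primphormer evaluates exactly. The argument works on any compact domain closed under permutations. Universality with positional encodings and the Weisfeiler–Lehman guarantee then follow in a few lines each.

## 1. Introduction

Efficient Transformers save computation by restricting how tokens communicate. In the Primphormer of He et al. (2025), a layer lets a token see the others only through one pooled vector. Their Theorem 3.2 shows that this costs nothing in approximation power: every continuous permutation equivariant function of $N$ tokens from a compact set is a uniform limit of Primphormers.

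Their proof simulates a Sumformer and then quotes its universality (Alberti et al., 2023), which is where the difficulty lies. One approximates the target by polynomials, symmetrizes them, and rewrites them through power sums using a theorem of invariant theory. The inner and outer functions are then replaced by neural networks. Shorter routes use the Stone–Weierstrass theorem or an injective embedding of multisets, but they too finish by invoking the universality of feed-forward networks.

These tools provide more than is needed. It is enough to recognize when the input is close, up to order, to *one given configuration*. This can be done by counting the tokens in a few small disjoint cubes. Compactness then selects finitely many configurations, and a maximum combines them.

**Our contributions.** We prove Theorem 3.2 of He et al. at full strength, in the supremum norm and with repeated tokens allowed, using a single active attention layer. The complete proof is in Appendices A.1–A.3. From analysis it uses only finite subcovers and the boundedness and uniform continuity of continuous functions on compact sets. Every function we build is already a ReLU network, so no error has to be tracked through the layers. We also deduce their Theorem 3.3, without the Kolmogorov–Arnold representation, and their Theorem 3.4, for the structural encoding used in their proof.

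## 2. Methods

**Notations.** A matrix $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ has the tokens as its columns, and $f_i(X)$ is column $i$ of $f(X)$. We write $[a;b]$ for vertical stacking, $\mathbf 1$ for an all-ones vector, and $\|\cdot\|_\infty$ for the largest absolute entry. Maxima and inequalities of vectors are taken coordinatewise.

A *network* is a composition of affine maps and the coordinatewise ReLU $a\mapsto a_+$. Since $a=a_+-(-a)_+$ and $\max(a,b)=a+(b-a)_+$, networks are closed under composition, stacking, linear combinations, and finite maxima. In particular, $\|\cdot\|_\infty$ is a network. Other activations are treated in Corollary 3.4.

### 2.1. Primal attention

We recall the model of He et al. For tokens $Z=[z_1,\dots,z_N]$, the primal layer is

$$
\mathrm{Prim}(Z)_i=W_c\big[\,V_ZW_e\phi_q(z_i);\ V_ZW_r\phi_k(z_i)\,\big],
\qquad V_Z=F+BZ\mathbf 1_N\mathbf 1_{N_s}^\top. \tag{2.1}
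$$

Here $V_Z\in\mathbb R^{s\times N_s}$ is the virtual node, which they denote by $f_X$. The feature maps $\phi_q(z)=W_qz/\|W_qz\|_2$ and $\phi_k(z)=W_kz/\|W_kz\|_2$ take values in $\mathbb R^p$.

A block maps $Z$ to $\mathrm{FFN}(Z+\mathrm{Prim}(Z))$, where FFN applies one network to every column. A *Primphormer* is a composition of blocks. As in their Appendix C.4, all weights and dimensions are free, and the attention of a block may be set to zero. A deep FFN can therefore also be read as a stack of attention-free blocks with one hidden layer each.

### 2.2. A weighted sum of tokens

For $\xi:\mathbb R^d\to\mathbb R^n$, define

$$
S_\xi(X):=\xi(x_1)+2\sum_{j=1}^N\xi(x_j). \tag{2.2}
$$

The first token has weight $3$ and every other token has weight $2$, so parity singles out the first. The virtual node supplies the sum, and the residual connection supplies the extra term.

**Lemma 2.1** (Realization). *For any networks $\xi:\mathbb R^d\to\mathbb R^n$ and $\psi:\mathbb R^n\to\mathbb R^{d'}$, there is a two-block Primphormer $\mathcal T$, with attention only in its second block, such that*

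$$
\mathcal T_i(X)=\psi\Big(\xi(x_i)+2\sum_{j=1}^N\xi(x_j)\Big)\qquad\text{for all } X \text{ and } i.
$$

*In particular, $\mathcal T$ commutes with column permutations and $\mathcal T_1=\psi\circ S_\xi$.*

### 2.3. Counting tokens near a template

For a suitable $\xi$, the sum (2.2) certifies that $X$ is close to a prescribed template $Y$.

**Lemma 2.2** (Counting). *For every $Y\in\mathbb R^{d\times N}$ and $\delta>0$ there is a network $\xi$ with the following property. If $\|S_\xi(X)-S_\xi(Y)\|_\infty<1$, then columns $2,\dots,N$ of $X$ can be reordered to give a matrix $X'$ with $\|X'-Y\|_\infty<\delta$.*

The network places one narrow tent over each distinct token of $Y$. The hypothesis forces $X$ to put at least as much weight under each tent as $Y$ does. Both have the same total weight, so no tent can receive more.

**Model architecture.** Write $\xi_Y$ for the network attached to $Y$. Our approximation of $f_1$ is

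$$
h(X)=\max_{Y\in\mathcal A}\Big(f_1(Y)-M\,\big\|S_{\xi_Y}(X)-S_{\xi_Y}(Y)\big\|_\infty\mathbf 1\Big), \tag{2.3}
$$

where $\mathcal A$ is a finite set of templates and $M=2\sup_X\|f(X)\|_\infty$. The first block evaluates the tents, the attention adds them up, and the last FFN takes the maximum.

## 3. Theoretical Results

We state the results here and prove them, together with the two lemmas, in Appendix A.

### 3.1. Universal approximation

**Definition 3.1** (Permutation equivariance). *A set $K\subseteq\mathbb R^{d\times N}$ is symmetric if $K\Pi=K$ for every $N\times N$ permutation matrix $\Pi$. A function $f:K\to\mathbb R^{d'\times N}$ on such a set is equivariant if $f(X\Pi)=f(X)\Pi$ for all $X\in K$ and all $\Pi$.*

**Theorem 3.2.** *Let $K\subseteq\mathbb R^{d\times N}$ be nonempty, compact and symmetric, and let $f:K\to\mathbb R^{d'\times N}$ be continuous and equivariant. Given $\epsilon>0$, some Primphormer $\mathcal T$ with one active attention layer satisfies*

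$$
\sup_{X\in K}\|f(X)-\mathcal T(X)\|_\infty<\epsilon. \tag{3.1}
$$

Theorem 3.2 of He et al. is the case $K=\mathcal X^N$ and $d'=d$, with $\mathcal X\subseteq\mathbb R^d$ compact. Because $K$ need not be a product, targets without any symmetry are covered as well.

**Theorem 3.3.** *Let $E\in\mathbb R^{d\times N}$ have $i$-th column $2(i-1)\mathbf 1$. Given a continuous $f:[0,1]^{d\times N}\to\mathbb R^{d\times N}$ and $\epsilon>0$, some Primphormer $\mathcal T$ satisfies*

$$
\sup_{X\in[0,1]^{d\times N}}\|f(X)-\mathcal T(X+E)\|_\infty<\epsilon. \tag{3.2}
$$

This is their Theorem 3.3, whose statement does not specify $E$. The gaps between the shifted cubes matter. With the columns $(i-1)\mathbf 1$ chosen in their Appendix C.5, the tokens $x_1=\mathbf 1$ and $x_2=0$ coincide after encoding. They then receive the same output, so the error for $f(X)=X$ is at least $1/2$.

Neither the choice of ReLU nor the depth of the FFNs is essential. The following refinement is the only place where we quote an approximation theorem, and nothing else depends on it.

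**Corollary 3.4.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous and not a polynomial. Theorems 3.2 and 3.3 hold with two blocks whose FFNs each have one hidden layer with activation $\sigma$.*

### 3.2. Expressivity

Let $G$ be a simple graph on $N$ nodes with Laplacian $L(G)$ and node features $H=[H_1,\dots,H_N]$. The 1-dimensional Weisfeiler–Lehman (1-WL) colors are

$$
C_0(v)=H_v,\qquad C_{t+1}(v)=\big(C_t(v),\{\!\{C_t(u):u\sim v\}\!\}\big).
$$

The primal layer does not see edges, so they must be encoded in the input. In proving their Theorem 3.4, He et al. supply a structural embedding $P$ with $P^\top P=L(G)$ (their Appendix C.6), and we do the same.

**Theorem 3.5.** *Fix $N$, $k$, $t$ and a finite set of feature vectors in $\mathbb R^d$. There is a Primphormer $\mathcal T$ such that*

$$
C_t(v)=C_t(w)\iff \mathcal T_v([H;P])=\mathcal T_w([H;P]) \tag{3.3}
$$

*for every graph $G$ on $N$ nodes with features $H$ from that set, every $P\in\mathbb R^{k\times N}$ with $P^\top P=L(G)$, and all nodes $v,w$.*

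One choice of weights serves all these graphs. The network outputs the colors of round $t$ directly and does not simulate the rounds layer by layer.

## 4. Related Work

**Universality of sum pooling.** Table 1 lists the main routes to Theorem 3.2 and to its analogues for other pooled architectures. The second and third are the shortest that we know. Their brevity comes from the theorems they quote, and they still need a separation argument for multisets. Lemma 2.2 is about as long as such an argument, and Appendix A.3 replaces all the quoted theorems.

*Table 1. Results on which each route relies. UAT denotes the universal approximation theorem for feed-forward networks.*

| Route | Ingredients |
|---|---|
| Polynomials (Segol & Lipman, 2020; Alberti et al., 2023; He et al., 2025) | Weierstrass theorem, generation of multisymmetric polynomials by power sums, UAT |
| Injective sums (Zaheer et al., 2017; Amir et al., 2023) | An injectivity theorem, continuous factorization through the embedding, UAT |
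| Separating algebras (Pevný & Kovařík, 2019; Azizian & Lelarge, 2021; Furuya et al., 2025) | Stone–Weierstrass on a space of orbits or measures, separation of points, UAT |
| This paper | Pigeonhole count, compactness |

Tabulating the target on a grid is also elementary (Han et al., 2019, and the second proof of Alberti et al., 2023). Those features are discontinuous, however, so a uniform bound for continuous networks takes further work. Siegel et al. (2026) obtain approximation rates for ReLU Deep Sets, Sumformers and Transformers, and de Feo (2026) transfers universality and rates from ordinary networks to positional Transformers. Our argument gives no rates.

**Origins of the ingredients.** Formula (2.3) has the shape of the extension formula of McShane (1934). Passing to a finite maximum is one half of the lattice argument of Stone (1948), which Anil et al. (2019) applied to neural networks. Hong et al. (2026) use a Lipschitz regression formula to build Deep Sets of prescribed regularity, and Monico (2024) gives a compactness proof of universality for ordinary sigmoidal networks.

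Soft occupancy features appear, with max pooling, in PointNet (Qi et al., 2017). Marking a node by giving it a different weight comes from Xu et al. (2019), and the coefficients $1$ and $2$ occur in the 1-WL update of Grohe (2021). Extracting a sum with constant queries, as in Lemma 2.1, follows Alberti et al. and He et al. Shifting tokens into separate cubes goes back to Yun et al. (2020), and Vladarean et al. (2026) also reduce ordered targets to equivariant ones by extending them over permuted copies.

What we add is Lemma 2.2 and its use in (2.3). Sums of piecewise linear features cannot be injective on all multisets of two or more points in a cube (Amir et al., 2023). The lemma shows that they can nevertheless isolate any single multiset with a marked token, and this suffices.

## 5. Conclusion

Universal approximation by Primphormer follows from counting tokens near finitely many templates and taking a maximum. The same theorem, applied on other compact domains, gives the results on positional encodings and 1-WL.

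Like the original statement, ours does not bound the size of the model. Our pooled dimension depends on $f$ and $\epsilon$, whereas the polynomial route needs at most $\binom{N+d}{d}$ pooled features. It would be interesting to find an equally short argument that keeps this dimension fixed.

# Appendix

## A. Proofs of theoretical results

### A.1. Proof details of Lemma 2.1

*Proof.* The first block has zero attention and outputs $z_i=[1;\xi(x_i)]$. In the second block take $p=N_s=1$, $s=n+1$, and

$$
W_q=W_k=[1,0,\dots,0],\quad W_e=W_r=1,\quad F=0,\quad B=2I,\quad W_c=[I,0].
$$

Then $\phi_q(z_i)=\phi_k(z_i)=1$, so $\mathrm{Prim}(Z)_i=2\sum_jz_j$. The FFN receives $z_i+2\sum_jz_j$, drops the first coordinate, and applies $\psi$. $\square$

### A.2. Proof details of Lemma 2.2

*Proof.* Let $c_1=y_1,c_2,\dots,c_n$ be the distinct columns of $Y$. Choose $r\in(0,\delta]$ so small that the cubes $Q_k=\{x:\|x-c_k\|_\infty<r\}$ are disjoint. Let $\xi=[\xi_1;\dots;\xi_n]$, where

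$$
\xi_k(x)=\big(1-\|x-c_k\|_\infty/r\big)_+ .
$$

Thus $\xi_k$ is at most $1$, equals $1$ at $c_k$, and vanishes outside $Q_k$.

Give the first column of a matrix weight $3$ and the others weight $2$. Let $w_k(X)$ be the total weight of the columns of $X$ lying in $Q_k$. If $\|S_\xi(X)-S_\xi(Y)\|_\infty<1$, then for every $k$,

$$
w_k(X)\ \ge\ S_{\xi_k}(X)\ >\ S_{\xi_k}(Y)-1\ =\ w_k(Y)-1. \tag{A1}
$$

Weights are integers, so $w_k(X)\ge w_k(Y)$. Since $\sum_kw_k(X)\le 2N+1=\sum_kw_k(Y)$, equality holds for every $k$.

Hence $X$ and $Y$ have the same number of columns in $Q_k$, namely $\lfloor w_k(Y)/2\rfloor$. Moreover $w_1(X)=w_1(Y)$ is odd, so $x_1\in Q_1$. Match the columns of $X$ to those of $Y$ within each cube, pairing $x_1$ with $y_1$. Matched columns differ by less than $r\le\delta$. $\square$

### A.3. Proof details of Theorem 3.2

*Proof.* Put $M=2\max_{X\in K}\|f(X)\|_\infty$. By uniform continuity, choose $\delta>0$ such that $\|f(X)-f(Y)\|_\infty<\epsilon$ whenever $X,Y\in K$ and $\|X-Y\|_\infty<\delta$. For each $Y\in K$, take $\xi_Y$ from Lemma 2.2 and set

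$$
D_Y(X)=\|S_{\xi_Y}(X)-S_{\xi_Y}(Y)\|_\infty,\qquad h_Y(X)=f_1(Y)-MD_Y(X)\mathbf 1 .
$$

We claim that

$$
h_Y(X)<f_1(X)+\epsilon\mathbf 1\qquad\text{for all }X,Y\in K. \tag{A2}
$$

If $D_Y(X)\ge1$, then $h_Y(X)\le f_1(Y)-M\mathbf 1\le f_1(X)$. If $D_Y(X)<1$, Lemma 2.2 gives a reordering $X'\in K$ within $\delta$ of $Y$. It keeps the first column in place, so $f_1(X')=f_1(X)$ by equivariance. Therefore $h_Y(X)\le f_1(Y)<f_1(X)+\epsilon\mathbf 1$, and (A2) holds.

Since $h_Y(Y)=f_1(Y)$, the relatively open sets $\{X\in K:h_Y(X)>f_1(X)-\epsilon\mathbf 1\}$ cover $K$. Let $\mathcal A\subseteq K$ index a finite subcover, and put $h=\max_{Y\in\mathcal A}h_Y$. Together with (A2), this gives

$$
\|h(X)-f_1(X)\|_\infty<\epsilon\qquad\text{for all }X\in K. \tag{A3}
$$

Stack the $\xi_Y$, $Y\in\mathcal A$, into one network $\xi$. Then $h=\psi\circ S_\xi$ for the network

$$
\psi\big((u_Y)_{Y\in\mathcal A}\big)=\max_{Y\in\mathcal A}\big(f_1(Y)-M\|u_Y-S_{\xi_Y}(Y)\|_\infty\mathbf 1\big). \tag{A4}
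$$

Lemma 2.1 gives an equivariant Primphormer $\mathcal T$ with $\mathcal T_1=h$. Applying (A3) to $X$ with columns $1$ and $i$ exchanged gives $\|\mathcal T_i(X)-f_i(X)\|_\infty<\epsilon$ for every $i$. The error is continuous on the compact set $K$, so its supremum is attained and is less than $\epsilon$. $\square$

### A.4. Proof details of Theorem 3.3

*Proof.* Every matrix in $K_0=[0,1]^{d\times N}+E$ has a strictly increasing first row. The $N!$ compact sets $K_0\Pi$ are therefore disjoint. On their union, the rule $g((X+E)\Pi)=f(X)\Pi$ defines a continuous equivariant function. Apply Theorem 3.2 to $g$ and restrict to $K_0$. $\square$

### A.5. Proof details of Corollary 3.4

*Proof.* We use the following theorem of Leshno et al. (1993). If $\sigma$ is continuous and not a polynomial, then every continuous function $\mathbb R^a\to\mathbb R^b$ can be approximated uniformly on any compact set by $\sigma$-networks with one hidden layer.

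Take $\xi,\psi$ from Appendix A.3 and let $\eta>0$. Choose such a $\sigma$-network $\tilde\xi$ within $\eta$ of $\xi$ on the compact set of tokens occurring in $K$. Then choose $\tilde\psi$ within $\eta$ of $\psi$ on the compact set $S_{\tilde\xi}(K)$. By (A4), $\psi$ is $M$-Lipschitz for $\|\cdot\|_\infty$, so for $X\in K$,

$$
\|\tilde\psi(S_{\tilde\xi}(X))-\psi(S_\xi(X))\|_\infty\le\eta+M(2N+1)\eta .
$$

The construction of Appendix A.1 applies unchanged to $\tilde\xi,\tilde\psi$, and (3.1) persists for small $\eta$. Appendix A.4 then gives (3.2). $\square$

*Remark.* In their appendix, He et al. also write blocks with an outer skip connection, $Z+\mathrm{FFN}(Z+\mathrm{Prim}(Z))$. Lemma 2.1 carries over by padding each token to three slots $[x_i;0;0]$. The first block writes $z_i$ into the second slot. The second block pools that slot and writes the value of $\psi$ into the third, which is read out.

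### A.6. Proof details of Theorem 3.5

*Proof.* There are finitely many pairs $(G,H)$. For each, the set

$$
K_{G,H}=\{[H;P]:P^\top P=L(G)\}
$$

is closed, and it is bounded because $\|P\|_F^2=\mathrm{Tr}\,L(G)$. These sets are disjoint, since $L(G)$ determines $G$. Their union $K$ is compact. It is also symmetric, because permuting columns amounts to renumbering nodes.

Number all colors that occur in round $t$, over all pairs $(G,H)$, by $0,\dots,m$. Let $f_v([H;P])$ be the number of $C_t(v)$. Then $f:K\to\mathbb R^{1\times N}$ is equivariant, and it is continuous because it is constant on each $K_{G,H}$. Theorem 3.2 approximates $f$ within $1/3$. Compose the last FFN with the network

$$
\rho(u)=\sum_{j=0}^{m-1}\min\big\{1,(3(u-j)-1)_+\big\},
$$

which equals $a$ on $[a-\tfrac13,a+\tfrac13]$ for each $a\in\{0,\dots,m\}$. The resulting Primphormer equals $f$ on $K$, which gives (3.3). $\square$
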